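# Optimal Acceleration in Weighted Maximum Norms for High-Dimensional Diagonally Dominant Problems with Heterogeneous Regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents regularize and normalize their variables independently, their error is naturally measured in a weighted maximum norm. This paper studies the best convergence rate in that norm for smooth convex costs on boxes, assuming that the Hessian is diagonally dominant with respect to the weights. The answer is a number $\mu_*$ computed from the agents' regularizations, weights and dimensions. A momentum method with a speed limit halves a known error bound in $\lceil 36\mu_*\rceil$ steps, each using one gradient and at most one communication cycle. Conversely, suppose that every agent's dimension is at least a fixed polynomial in the condition number and in the logarithm of the number of parallel queries. Then no randomized algorithm that queries feasible points can halve the bound in fewer than $\lfloor \mu_*/512\rfloor$ rounds. For $n$ equally weighted variables and a common condition number $\kappa$, $\mu_*$ has order $\min\{\kappa,\sqrt{\kappa\log n}\}$, whereas the standard bounds for gradient descent and Nesterov's method are $\kappa$ and $\sqrt{\kappa}\log n$.

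## I. Introduction

Networks of sensors, robots and processors often optimize over variables of very different numerical scales, and do so under unpredictable delays. Weighted maximum norms suit both features. They hold every variable to its own tolerance, and contractions in them converge under arbitrary delays [1]. This paper asks how fast the error in such a norm can be reduced.

Hochhaus and Hale [2] let each agent choose its own Tikhonov regularization $\alpha_i$ and normalization $w_i$. They state a geometric rate per communication cycle for block gradient descent. That rate needs a diagonal dominance hypothesis, as Section II explains, and later work assumes one [3], [4]. With it, the error halves in $O(\kappa_{\max})$ cycles, where $\kappa_i$ is the ratio of the smoothness constant to $\alpha_i$. The momentum method in [4] has a guarantee of no better order. Nesterov's method [5], combined with equivalence of norms, needs

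$$O\Big(\sqrt{\kappa_{\max}}\,\log\big(2\textstyle\sum_i n_iw_i^2/\min_i w_i^2\big)\Big)$$

steps, where $n_i$ is agent $i$'s dimension. This bound grows without limit as the weights spread, and neither bound benefits from the more strongly regularized agents.

More is known for linear problems. For unconstrained quadratics with equal parameters, $O(\sqrt{\kappa\log n})$ steps suffice by Chebyshev approximation of matrix powers [6], [7], but that argument relies on linearity. For value iteration, [8] shows that reversible problems can be accelerated asymptotically and that general problems cannot be accelerated by first-order methods in high dimension. The latter bound does not apply to gradient maps, whose Jacobians are symmetric.

This paper gives matching upper and lower bounds for nonlinear, box-constrained, diagonally dominant problems. They concern the norm of [2] when each block is scalar or is measured in the $\infty$-norm. Call $s$ a *scale* if the squared weights of some set of coordinates sum to about $2^s$. Let $\hat\kappa(s)$ be the largest condition number that all coordinates of such a set can reach. Then $\mu_*$ is the least $\mu\ge1$ with

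$$\sum_{s:\ \hat\kappa(s)>\mu}\hat\kappa(s)\le\mu^2 .$$

Thus the costs of different scales add in quadrature, gaps between scales cost nothing, and sufficiently regularized agents cost nothing. The upper bound $O(\mu_*)$ holds in all dimensions and uses a single gradient per step. The lower bound $\Omega(\mu_*)$ requires polynomially large blocks, and it allows randomization and parallel queries at feasible points.

Several ingredients are borrowed. Letting an online learner choose a bounded displacement is the device of [9], and our learner is optimistic gradient descent [10]. The analysis by level sets follows De Giorgi and Stampacchia [11], and is applied here to a box that shrinks at the speed limit. The lower bound uses Nesterov's chain [5], with dead zones as in [12] and disjoint random sign vectors as in [13].

Section II states the problem and defines $\mu_*$. Section III gives the update law, and Section IV derives its rate. Section V proves the lower bound, Section VI evaluates $\mu_*$ in examples, and Section VII concludes.

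## II. Regularization, Normalization, and Problem Statement

Agent $i\in[N]$ owns $n_i$ of the $n$ coordinates of $x$, and has a regularization $\alpha_i>0$ and a weight $w_i>0$. We index coordinates by $j,l$, and a coordinate inherits its owner's parameters. The regularized cost and the error norm are

$$f_A(x)=f(x)+\frac12\sum_j\alpha_jx_j^2,\qquad \|x\|_{\max}=\max_j\frac{|x_j|}{w_j}.$$

**Assumption 1.** The constraint set $X=\prod_jX_j$ is a product of nonempty compact intervals. △

**Assumption 2.** The cost $f$ is $C^2$ on $\mathbb R^n$. For a known $\gamma>0$, all $x$ and all $j$,

$$\gamma\nabla^2f_A(x)\preceq I,\qquad w_j\,\partial_{jj}f(x)\ge\sum_{l\ne j}w_l\,|\partial_{jl}f(x)|.\qquad\triangle$$

These conditions make $f$ convex, so $f_A$ has a unique minimizer $\hat x_A$ over $X$. Set $\kappa_i=1/(\gamma\alpha_i)\ge1$ and $\kappa_{\max}=\max_i\kappa_i$.

Given the first condition and convexity, the second says exactly that row $j$ of $I-\gamma\nabla^2f_A$ has weighted norm at most $1-1/\kappa_j$. Such a contraction is what the nested-set argument of [2] requires, and it gives projected gradient descent the factor $1-1/\kappa_{\max}$ per cycle.

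Regularization alone does not supply this contraction. Lemma 1 of [2], which is used to derive it, fails for the identity matrix when all weights exceed one and all $p_i\ge2$. For a direct example, take $\gamma=1$, $\alpha_1=\alpha_2=\frac14$, $w=(8,1)$ and $f_A(x)=\frac12x^Tx-\frac18(x_1+x_2)^2$. One gradient step maps $(8,0)$ to $(2,2)$ and doubles the error.

A *round* consists of evaluating $f$ and $\nabla f$ at up to $P$ points of $X$, chosen on the basis of earlier rounds. A communication cycle in which all agents move in lockstep and evaluate one gradient each is a round with $P=N$.

**Problem 1.** An algorithm knows $X$, $\gamma$, the agents' parameters, a point $x(0)\in X$ and a bound $D\ge\|x(0)-\hat x_A\|_{\max}$. How many rounds does it need to output $x$ with $\|x-\hat x_A\|_{\max}\le D/2$ for every $f$ satisfying Assumption 2? ◊

The following quantities give the answer.

**Definition 1.** The *mass* of coordinate $j$ is $m_j=w_j^2$, and $m(V)=\sum_{j\in V}m_j$. For $s\in\mathbb Z$, let

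$$\hat\kappa(s)=\max\Big\{\min_{j\in V}\kappa_j\ :\ V\subset[n],\ 2^s\le m(V)<2^{s+1}\Big\},$$

with $\hat\kappa(s)=0$ if there is no such $V$. Define

$$\Phi(\mu)=\sum_{s:\ \hat\kappa(s)>\mu}\hat\kappa(s),\qquad \mu_*=\min\{\mu\ge1:\Phi(\mu)\le\mu^2\}.\qquad\triangle$$

The minimum exists because $\Phi$ is nonincreasing and right-continuous. Since $\Phi(\kappa_{\max})=0$, we have $\mu_*\le\kappa_{\max}$.

## III. Speed-Limited Multi-Agent Update Law

The agents share $D$ and a number $\mu\ge\mu_*$, and they set $T=\lceil36\mu\rceil$. Coordinate $j$ is *inertial* if $\kappa_j>\mu$ and *memoryless* otherwise. Inertial coordinates carry an undamped velocity $u_j$. No coordinate may move by more than $w_jD/T$ in one step. Below, $\Pi_Y$ denotes projection onto an interval $Y$.

**Algorithm 1.** Set $u(0)=0$. For $k=1,\dots,T$ and every $j$, let

$$Y_j(k)=\big[-w_jD/T,\ w_jD/T\big]\cap\big(X_j-x_j(k-1)\big),$$

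and execute

$$
\begin{aligned}
d_j(k)&=\Pi_{Y_j(k)}\big[u_j(k-1)-\gamma\,\partial_jf_A(x(k-1))\big],\\
x_j(k)&=x_j(k-1)+d_j(k),\\
u_j(k)&=\begin{cases}\Pi_{Y_j(k)}\big[u_j(k-1)-\gamma\,\partial_jf_A(x(k))\big]& j\text{ inertial}\\ 0& j\text{ memoryless.}\end{cases}
\end{aligned}
$$

These $T$ steps form an *epoch*. Begin the next epoch from $x(T)$, with $D$ replaced by $D/2$ and $u$ reset to zero. ⋄

All iterates lie in $X$. An epoch needs only the $T$ gradients at $x(0),\dots,x(T-1)$, because $u(T)$ appears only in the analysis.

To tolerate delays, the agents use a standard synchronizer [14]. They start from a common $x(0)$ and count their completed steps. A message carries the sender's count and its last two states, and a receiver keeps the message with the highest count from each sender. At an update time, an agent with count $k$ takes its next step if it holds all of $x(k)$, and otherwise waits. Counts never differ by more than one, so two states per message suffice.

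As in [2], a *communication cycle* ends once every agent has had an update time and its resulting state has reached all other agents. No bound on delays is assumed.

## IV. Convergence of the Speed-Limited Law

We first pass to normalized coordinates. We then prove an inequality for the level sets of the error, and iterate it to obtain the rate.

### A. Normalized Coordinates

Put $e_j=(x_j-\hat x_{A,j})/(Dw_j)$ and $E(e)=\gamma f_A(x)/D^2$. Assumption 2 is equivalent to requiring that every Hessian $H$ of $E$ satisfy

$$H\preceq\operatorname{diag}(m_1,\dots,m_n),\qquad H_{jj}-\sum_{l\ne j}|H_{jl}|\ge\frac{m_j}{\kappa_j}.\tag{1}$$

Averages of Hessians also satisfy (1).

In this section we divide $d_j$, $u_j$ and $Y_j$ by $Dw_j$ and keep their names. Write $v=1/T$ and $g_j(k)=\partial_jE(e(k))/m_j$. Then $\|e(0)\|_\infty\le1$ and $Y_j(k)\subset[-v,v]$. The update law becomes

$$d_j(k)=\Pi_{Y_j(k)}[u_j(k-1)-g_j(k-1)],\qquad u_j(k)=\Pi_{Y_j(k)}[u_j(k-1)-g_j(k)],\tag{2}$$

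where the second equation applies to inertial coordinates.

### B. Convergence via Shrinking Boxes

Consider a box around the minimizer that shrinks at the speed limit. A coordinate that leaves it can never return. We show that each departing inertial coordinate carries only $O(m_jv^2)$ of cost out of the box.

**Lemma 1.** Let Assumptions 1 and 2 hold. For $t\ge2v$, let $S(t)$ be the set of inertial coordinates with $|e_j(T)|>t$. Then

$$\sum_{j\text{ inertial}}\frac{t\,m_j}{\kappa_j}\big(|e_j(T)|-t\big)_+\ +\sum_{j\text{ memoryless}}\Big(\frac t{\kappa_j}-v\Big)m_j\big(|e_j(T)|-t\big)_+\ \le\ 10v^2\,m(S(t)).\tag{3}$$

*Proof.* Let $t_k=t+(T-k)v$, and let $\bar e(k)$ be the projection of $e(k)$ onto $[-t_k,t_k]^n$. Define

$$h(k)=e(k)-\bar e(k),\qquad \Gamma_k=E(e(k))-E(\bar e(k)).$$

Since $t_0\ge1$, we have $h(0)=0$ and $\Gamma_0=0$. Since $|d_j(k)|\le v$, a nonzero $h_j$ keeps its sign and its magnitude never decreases.

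Let $U=\{j:h_j(T)\ne0\}$. Conditions (1) and (2) are invariant under reflections of coordinates. We may therefore assume that $h(k)\ge0$ for all $k$. Outside $U$, $h(k)$ vanishes.

*Step 1: the change in $\Gamma$.* Fix $k$ and put $b=\bar e(k)-\bar e(k-1)$. If $h_j(k-1)>0$, then $b_j=-v$. Otherwise $\bar e_j(k-1)=e_j(k-1)$. The interval of radius $v$ about this point contains $e_j(k)$ and meets $[-t_k,t_k]$, so it contains $\bar e_j(k)$. Hence $\|b\|_\infty\le v$.

For any average $H$ of Hessians, (1) now gives

$$(Hb)_j\le H_{jj}(b_j+v)\le m_j(b_j+v).$$

Let $z\ge0$ be any vector supported on $U$. A mixed second difference of $E$ in the directions $z$ and $b$ equals $z^THb$ for such an average. Therefore

$$E(\bar e(k)+z)-E(\bar e(k))\le E(\bar e(k-1)+z)-E(\bar e(k-1))+\sum_jm_jz_j(b_j+v).$$

Convexity and the first part of (1) give, respectively,

$$
\begin{aligned}
E(e(k))&\le E(\bar e(k)+z)+\sum_jm_j\,g_j(k)\big(h_j(k)-z_j\big),\\
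E(\bar e(k-1)+z)&\le E(e(k-1))+\sum_jm_j\Big[g_j(k-1)\big(z_j-h_j(k-1)\big)+\tfrac12\big(z_j-h_j(k-1)\big)^2\Big].
\end{aligned}
$$

Adding the three inequalities yields $\Gamma_k-\Gamma_{k-1}\le\sum_{j\in U}m_jC_j(k)$. With the index $j$ suppressed,

$$C(k)=g(k)\big(h(k)-z\big)+g(k-1)\big(z-h(k-1)\big)+\tfrac12\big(z-h(k-1)\big)^2+z(b+v).$$

We may choose $z\ge0$ separately for each $j\in U$ and each $k$.

We will also use the following fact: if $h(k)>0$, then $-v\in Y(k)$. Indeed, $e(k-1)>t_k-v\ge v$, so $e(k-1)-v$ lies between the feasible values $0$ and $e(k-1)$.

*Step 2: early steps.* Suppose that the coordinate is memoryless, or that $h(k-1)<2v$. Choose $z=h(k)$, and let $\delta=h(k)-h(k-1)\ge0$. We have $b+\delta=d(k)$ and $h(k-1)(b+v)=0$. Hence

$$C(k)=\delta\big[g(k-1)+\tfrac12\delta+b+v\big]\le\delta\big[g(k-1)+d(k)+v\big].$$

If $\delta>0$, then $d(k)>-v$, so $d(k)$ is not the left endpoint of $Y(k)$. By (2), $d(k)\le u(k-1)-g(k-1)$. Thus, whether or not $\delta>0$,

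$$C(k)\le\delta\,\big(u(k-1)+v\big).$$

For a memoryless coordinate these terms sum to at most $v\,h(T)$. For an inertial coordinate, the increments $\delta$ in the early steps sum to at most $4v$, so the terms sum to at most $8v^2$.

*Step 3: late steps.* Suppose that the coordinate is inertial and $h(k-1)\ge2v$. Abbreviate $d=d(k)$, $u=u(k)$ and $u^-=u(k-1)$. Choose $z=h(k-1)+d-u$, which is nonnegative. Since $b=-v$ and $h(k)=h(k-1)+d+v$,

$$C(k)=g(k)(u+v)+g(k-1)(d-u)+\tfrac12(d-u)^2.$$

Test the projection defining $u$ against $-v\in Y(k)$, and the projection defining $d$ against $u\in Y(k)$. This gives

$$
\begin{aligned}
g(k)(u+v)&\le(u^--u)(u+v)=\tfrac12(u^-+v)^2-\tfrac12(u+v)^2-\tfrac12(u^--u)^2,\\
g(k-1)(d-u)&\le(u^--d)(d-u)\le\tfrac12(u^--u)^2-\tfrac12(d-u)^2 .
\end{aligned}
$$

Therefore $C(k)\le\frac12(u^-+v)^2-\frac12(u+v)^2$. The late steps are consecutive, so these terms sum to at most $2v^2$.

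Steps 1–3 together show that

$$\Gamma_T\le10v^2m(S(t))+v\sum_{j\text{ memoryless}}m_jh_j(T).\tag{4}$$

*Step 4: a lower bound on $\Gamma_T$.* For $j\in U$, the coordinate $\hat x_{A,j}$ can be increased within $X_j$, so optimality gives $\partial_jE(0)\ge0$. Also $\bar e_j(T)=t=\|\bar e(T)\|_\infty$. By (1), for an average $H$ of Hessians,

$$\partial_jE(\bar e(T))=\partial_jE(0)+(H\bar e(T))_j\ge t\,m_j/\kappa_j.$$

Convexity gives $\Gamma_T\ge\sum_{j\in U}t\,m_jh_j(T)/\kappa_j$. Combining this with (4) proves (3). ∎

### C. Convergence Rate

Inequality (3) forces the mass of $S(t)$ to drop by a scale whenever $t$ increases slightly.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\mu\ge\mu_*$, and let $\|x(0)-\hat x_A\|_{\max}\le D$. After $T=\lceil36\mu\rceil$ steps, Algorithm 1 satisfies $\|x(T)-\hat x_A\|_{\max}\le D/2$.

*Proof.* We use (3) for $t\ge\frac14$. For such $t$ we have $t\ge2v$, and every memoryless coordinate has $t/\kappa_j-v\ge1/(4\mu)-v>0$.

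Suppose that $S(t)$ is nonempty, and choose $s$ with $2^s\le m(S(t))<2^{s+1}$. All coordinates of $S(t)$ are inertial, so $\hat\kappa(s)>\mu$. Put

$$\bar\kappa=\max\{\hat\kappa(s),\hat\kappa(s-1)\},\qquad \Delta=160\,\bar\kappa\,v^2 .$$

By Definition 1, the coordinates of $S(t)$ with $\kappa_j>\bar\kappa$ cannot have total mass in $[2^{s-1},2^{s+1})$. Their mass is therefore less than $2^{s-1}$. By (3), the coordinates of $S(t+\Delta)$ with $\kappa_j\le\bar\kappa$ have total mass at most

$$\frac{4\bar\kappa}{\Delta}\cdot10v^2\cdot2^{s+1}=2^{s-1}.$$

Hence $m(S(t+\Delta))<2^s$.

Start at $t=\frac14$ and repeat this step until $S(t)$ is empty. Each $s$ occurs at most once. Each $\bar\kappa$ is a term of the sum $\Phi(\mu)$, and each term is used at most twice. The total increase in $t$ is thus at most

$$320\,v^2\Phi(\mu)\le320\,\mu^2/T^2<\tfrac14 .$$

So $S(t)$ is empty for some $t<\frac12$. For that $t$, the right side of (3) is zero and all coefficients on the left are positive. It follows that $\|e(T)\|_\infty\le t$. ∎

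**Theorem 2.** Under the hypotheses of Theorem 1, run Algorithm 1 with the synchronizer of Section III. After $c$ communication cycles, the latest end-of-epoch vector $\tilde x^i$ assembled by agent $i$ satisfies

$$\|\tilde x^i-\hat x_A\|_{\max}\le2^{-\lfloor c/T\rfloor}D\qquad\text{for all }i\in[N].$$

Here $x(0)$ counts as the end of epoch zero.

*Proof.* We claim that after $c$ cycles every agent has count at least $c$ and holds a message with count at least $c$ from every other agent. The common initial point gives the case $c=0$.

If the claim holds for $c$, then any agent whose count is still $c$ holds $x(c)$ and steps at its next update time. By the end of the cycle, every agent's state with count at least $c+1$ has reached all others. This proves the claim. Each agent has thus assembled the result of at least $\lfloor c/T\rfloor$ epochs, and Theorem 1 applies to each epoch. ∎

## V. A Matching Lower Bound

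We now show that no algorithm improves on Theorem 1 by more than a constant factor when the blocks are large. Let $B$ be a power of two with

$$B\ge100\max\{\kappa_{\max},\ln P\}.$$

**Assumption 3.** Every agent has $n_i\ge B^5$. △

Agents with the same weight and regularization may be counted as one here, so the result also covers large groups of identical scalar agents.

### A. A Chain Through the Scales

Set $\mu=\mu_*/2$ and $K=\lfloor\mu/256\rfloor$, and suppose that $K\ge1$. Then $\mu\ge256$ and $\Phi(\mu)>\mu^2$.

**Lemma 2.** Under Assumption 3, there are disjoint sets $V_1,\dots,V_K\subset[n]$ and numbers $\bar\kappa_k\in(\mu,\kappa_{\max}]$ with the following properties. Write $\rho_k=m(V_{k+1})/m(V_k)$ for $k<K$, and $\rho_K=0$.

1. $\kappa_j\ge\bar\kappa_k$ for all $j\in V_k$.
2. $\rho_k\le1-\mu/(4\bar\kappa_k)$.
3. $m_j\le m(V_k)/B^3$ for all $j\in V_k$.

*Proof.* Let $\ell=\log_2B$. Divide the integers into windows $[a\ell,(a+1)\ell)$, $a\in\mathbb Z$, and let $\kappa^{(a)}$ be the maximum of $\hat\kappa$ on window $a$. Discard the windows with $\kappa^{(a)}\le\mu$. Of the rest, keep the residue class of $a$ modulo $8$ with the largest sum. For the windows that are kept,

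$$\sum_a\kappa^{(a)}\ge\frac{\Phi(\mu)}{8\ell}.$$

Fix such a window. Take a set $V$ that attains $\kappa^{(a)}$ in Definition 1, and suppose that it has $c_i$ coordinates from agent $i$. A *unit* is any set with $\lceil c_i/B^5\rceil$ coordinates from each agent $i$. Since $B^a\le m(V)<B^{a+1}$, all units have the same mass, and it lies in $[B^{a-5},B^{a+1})$.

Let $\lambda=\mu/\kappa^{(a)}$, so that $100/B\le\lambda<1$. For $r=0,\dots,\lfloor\ell/\lambda\rfloor$, form a *level* out of

$$\theta_r=\lceil B^32^{r\lambda}\rceil\in[B^3,B^4]$$

disjoint units, and assign it the number $\bar\kappa=\kappa^{(a)}$. Properties 1 and 3 hold for every level.

Order the levels from all kept windows by decreasing mass. Within a window, consecutive levels have mass ratio

$$\theta_r/\theta_{r+1}\le2^{-\lambda}+B^{-3}\le1-\lambda/2+B^{-3}\le1-\lambda/4 .$$

The levels of window $a$ have masses in $[B^{a-2},B^{a+5})$. The ratio from one kept window to the next is therefore at most $1/B$. This gives property 2.

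The number of levels is at least

$$\sum_a\frac{\ell\,\kappa^{(a)}}{\mu}\ge\frac{\Phi(\mu)}{8\mu}>\frac\mu8\ge K.$$

Keep the first $K$. By Assumption 3, each uses at most $B^4\cdot2n_i/B^5=2n_i/B$ coordinates of agent $i$. Since $K\le B/100$, they can be chosen disjoint. ∎

### B. Hard Problems

We hide a random sign vector on each level. The cost reveals one level per round, while the minimizer stays close to the boundary of the unit ball along the whole chain.

**Theorem 3.** Let Assumption 3 hold, and take $X=\{x:\|x\|_{\max}\le1\}$, $x(0)=0$ and $D=1$. Consider any randomized algorithm that uses fewer than $\lfloor\mu_*/512\rfloor$ rounds of at most $P$ queries in $X$. There is a smooth $f$ satisfying Assumption 2 for which its output $x$ has

$$\|x-\hat x_A\|_{\max}\ge\tfrac34$$

with probability at least $0.99$.

*Proof.* We may assume that $K=\lfloor\mu_*/512\rfloor\ge1$ and that the algorithm uses exactly $K-1$ rounds. Take the sets of Lemma 2 and independent uniform signs $\sigma_j$. Use the variables $y_j=x_j/w_j\in[-1,1]$, and define

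$$\bar y_k=\frac1{m(V_k)}\sum_{j\in V_k}m_j\sigma_jy_j,\qquad \delta=\frac{64}{\mu},\qquad z_k=1-(k-1)\delta .$$

Then $\delta\le\frac14$, and $\frac34\le z_k\le1$ for $1\le k\le K$.

*Step 1: the cost.* For $k<K$, choose a smooth function $\phi_k$ with

$$\phi_k=0\text{ on }[-2/B,2/B],\qquad 0\le\phi_k''\le1+4/B,\qquad \phi_k'(z_k+z_{k+1})=z_k+z_{k+1}.$$

It exists because $(1+4/B)(\xi-2/B)>\xi$ for all $\xi\ge1$. Set

$$\beta_j=\frac{1+\rho_k}4+\frac{\delta(1-\rho_k)}{8z_k}\quad\text{for }j\in V_k,$$

and $\beta_j=1$ for all other coordinates. Define

$$E(y)=\frac12\sum_j\beta_jm_jy_j^2-\frac18\sum_{k=1}^{K-1}m(V_{k+1})\,\phi_k(\bar y_k+\bar y_{k+1})-\frac{2+\delta}8\,m(V_1)\,\bar y_1,\tag{5}$$

and let $f$ be determined by $\gamma f_A(x)=E(y)$.

*Step 2: Assumption 2 holds.* The Hessian of $E$ is $\operatorname{diag}(\beta_jm_j)-Q$ with $Q\succeq0$. Since $\beta_j\le1$, the first part of (1) holds.

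The coefficients of each $\bar y_k$ have absolute values summing to one. For $j\in V_k$, it follows that

$$\sum_l|Q_{jl}|\le m_j\,\frac{1+\rho_k}4\Big(1+\frac4B\Big).$$

By properties 1 and 2 of Lemma 2,

$$\frac1{m_j}\Big(H_{jj}-\sum_{l\ne j}|H_{jl}|\Big)\ge\frac{\delta(1-\rho_k)}8-\frac2B\ge\frac2{\bar\kappa_k}-\frac2B\ge\frac1{\kappa_j}.$$

For the remaining coordinates, the left side equals one. Thus (1) holds, and so does Assumption 2.

*Step 3: the minimizer.* Let $\hat y_j=\sigma_jz_k$ for $j\in V_k$, and $\hat y_j=0$ elsewhere. For $j\in V_k$,

$$\frac{\partial_jE(\hat y)}{m_j\sigma_j}=\beta_jz_k-\frac18\Big[(2z_k+\delta)+\rho_k(2z_k-\delta)\Big]=0 .$$

For $k=1$, the term $2z_1+\delta$ comes from the linear part of (5). The other partial derivatives also vanish. So $\hat y$ is the minimizer, and $\|\hat x_A\|_{\max}=1=D$.

*Step 4: one level per round.* Let $E^{(r)}$ be (5) with the terms $\phi_k$, $k\ge r$, removed. It depends only on the signs on $V_1,\dots,V_r$. Consider an auxiliary run of the algorithm in which round $r$ is answered using $E^{(r)}$.

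In that run, the queries of round $r$ are independent of the signs on $V_k$ for all $k\ge r$. Property 3 gives $\sum_{j\in V_k}(m_j/m(V_k))^2\le B^{-3}$. By Hoeffding's inequality, each such query $y$ satisfies

$$\Pr\big[\,|\bar y_k|>1/B\,\big]\le2e^{-B/2}\qquad(k\ge r).$$

Except with probability $2K^2Pe^{-B/2}$, none of these events occurs. In that case every removed term vanishes, together with its gradient, at every query. The auxiliary run then coincides with the true run.

The output of the auxiliary run is independent of the signs on $V_K$, which has at least $B^3$ coordinates. Whatever value is output for $j\in V_K$, at least one choice of $\sigma_j$ makes its error at least $z_K\ge\frac34$. The true run therefore has error below $\frac34$ with probability at most

$$2^{-B^3}+2K^2Pe^{-B/2}\le2^{-B^3}+2B^2e^{-0.49B}<0.01 .$$

This probability is averaged over the signs, so the same bound holds for some fixed choice of them. ∎

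Theorems 1 and 3 determine the best rate in any estimate of the form sought in [2], with a prefactor that does not depend on the agents' parameters.

**Corollary 1.** Let Assumption 3 hold with $\mu_*\ge1024$, and fix $C\ge2$. Let $q_*$ be the infimum of those $q$ for which some algorithm guarantees error at most $Cq^kD$ after every round $k$, on all problems satisfying Assumptions 1 and 2. Then

$$\frac{\ln2}{\lceil36\mu_*\rceil}\le\ln\frac1{q_*}\le\frac{\ln(4C/3)}{\lfloor\mu_*/512\rfloor-1}.$$

*Proof.* Repeating Theorem 1 gives error at most $2^{-\lfloor k/T\rfloor}D\le2\cdot2^{-k/T}D$. Theorem 3 forces $Cq^{K-1}\ge\frac34$. ∎

## VI. Examples

We first record a bound that holds for every choice of weights.

**Lemma 3.** $\displaystyle\mu_*^2\le\sum_{i\in[N]}\kappa_i\big(2+\log_2(1+n_i)\big)$.

*Proof.* Fix $\theta\ge0$ and list the agents with $\kappa_i>\theta$ by increasing weight. Let $M_i$ be the total mass of the first $i$ of them, with $M_0=0$. A set of their coordinates with mass in $(M_{i-1},M_i]$ contains a coordinate of weight at least $w_i$. Its mass therefore lies in $[\max\{M_{i-1},w_i^2\},M_i]$.

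The endpoints of this interval have ratio at most $1+n_i$. Hence

$$\#\{s:\hat\kappa(s)>\theta\}\le\sum_{i:\ \kappa_i>\theta}\big(2+\log_2(1+n_i)\big).$$

Integrating over $\theta$ bounds $\Phi(0)$ by the stated sum, and $\mu_*^2\le\Phi(0)$. ∎

In each example below, the upper bound holds in all dimensions, and it is optimal under Assumption 3.

*Equal regularizations.* Suppose that $\kappa_i=\kappa$ for all $i$, and let $\Lambda$ be the number of $s$ with $\hat\kappa(s)>0$. Then

$$\mu_*=\min\{\kappa,\sqrt{\kappa\Lambda}\}.$$

For unit weights, $\Lambda=1+\lfloor\log_2n\rfloor$. Algorithm 1 then improves the standard bound for Nesterov's method by a factor of order $\sqrt{\log n}$, on nonlinear and constrained problems. Theorem 3 shows that the remaining dependence on dimension cannot be removed.

*Disparate normalizations.* Suppose instead that $\kappa_i=\kappa$, $n_i=d\ge2$ and $w_{i+1}^2\ge4d\,w_i^2$. The masses $2^rw_i^2$ with $0\le r\le\log_2d$ lie in distinct scales. Together with Lemma 3, this gives

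$$\mu_*=\Theta\big(\min\{\kappa,\sqrt{\kappa N\log d}\}\big),$$

however far apart the weights are. The bound from equivalence of norms diverges as the weights separate. Once $N\log d\ge\kappa$, the gradient method of [2] is optimal up to a constant factor.

*Disparate regularizations.* Suppose that agent 1 has $\kappa_1=\kappa$, and that all other agents have $\kappa_i\le\sqrt\kappa$. For $\mu\ge\sqrt\kappa$, only sets of agent 1's coordinates contribute to $\Phi(\mu)$. Hence

$$\mu_*=\Theta\big(\min\{\kappa,\sqrt{\kappa\log(2n_1)}\}\big),$$

regardless of the number, dimensions and weights of the other agents.

## VII. Conclusion

For diagonally dominant convex problems on boxes with large blocks, the number of rounds needed to halve a known weighted maximum-norm error bound is $\Theta(\mu_*)$. A speed-limited momentum law attains this with one gradient per step and, using a synchronizer, at most one communication cycle per step.

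Three questions remain open here. The first is the optimal rate when vector blocks are measured in finite $p_i$-norms. The second is the exact cost of reaching very high accuracy, where estimates with a dimension-dependent prefactor can outperform repeated halving. The third is whether the same rate can be attained by agents that never wait for one another.
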